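# The Largest Singular Value and the Exact Worst-Case Rate of the ART for Sparse Complex Systems with Independent Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a complex matrix with rows of length one and at most $s\ge 2$ non-zero entries in each column. The largest eigenvalue $L$ of $A^\dagger A$ is known to be at most $s$. We show that, for the algebraic reconstruction technique (ART) with a fixed row order and a fixed relaxation parameter $\lambda\in(0,2)$, a better bound on $L$ gives no better worst-case rate, in the following sense. For $0<\mu<1<\Lambda$, define $\theta\in(0,\pi/s)$, $k$ and $\gamma$ by

$$\frac{\sin^2 s\theta}{s\sin^2\theta}=\mu,\qquad k=\cot\theta-\mu\cot s\theta,\qquad \gamma=\frac{2-\lambda}{\lambda}.$$

Over all such matrices, of any size, for which the eigenvalues of $AA^\dagger$ lie in $[\mu,\Lambda]$, the supremum of the asymptotic convergence factor per sweep is exactly

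$$\left(\frac{(\gamma-\mu)^2+k^2}{(\gamma+\mu)^2+k^2}\right)^{1/2},$$

whatever the value of $\Lambda$. For $\lambda=1$ and large $s$ this is about $1-2\pi^2\mu/s^2$, even when the rows are arbitrarily close to orthonormal.

We also construct real matrices with condition number at most two and $O(s)$ non-zero entries in every row and column, for which the unrelaxed ART has factor $1-O(s^{-2})$. The size of such examples must be at least exponential in $s$.

## 1 Introduction and Notation

Large sparse systems $Ax=b$, with $I$ equations and $J$ unknowns, are often solved by iterations that use $A$ one row, or one block of rows, at a time. We assume that the system is consistent and allow complex entries. Except in Theorem 2.1, every row $A_i$ has length one.

The relaxed form of the *algebraic reconstruction technique* (ART) [4] has the step

$$x\leftarrow x+\lambda\,(b_i-A_ix)A_i^\dagger,\qquad 0<\lambda<2. \tag{1.1}$$

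A *sweep* performs this step for $i=1,\dots,I$, in that order. The iterates tend to the solution nearest the starting vector, and the error remains in the range of $A^\dagger$. On that subspace a sweep acts as a linear operator $M_\lambda$. Its spectral radius $\rho_\lambda(A)$ is the *convergence factor*.

Byrne [2] gave a family of upper bounds for the largest eigenvalue $L$ of $A^\dagger A$, and deduced from them the convergence of component averaging (CAV) [3] and of many other simultaneous and block-iterative methods. One of these bounds ([2], Corollary 2.7) is

$$L\le s, \tag{1.2}$$

where $s$ bounds the number of non-zero entries in a column. All of the bounds ignore the signs of the entries, and (1.2) can be too large by a factor of $s$. For Landweber's simultaneous method, a sharper bound permits a longer step, and the lost factor is recovered. We ask how much a sharper bound is worth for the ART, the simplest of the block-iterative methods in [2].

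Two lines of earlier work bear on this question. Oswald [9] and Oswald and Zhou [10] used the fact that the triangular part of $AA^\dagger$ has norm $O(L\log I)$. If $\mu$ is the smallest positive eigenvalue of $AA^\dagger$, this gives $1/(1-\rho_1)=O(L^2\log^2 I/\mu)$. Their dense Toeplitz examples show that a logarithm is needed. Sun and Ye [12] analyzed the $s$ by $s$ Gram matrix with constant off-diagonal entries, for which $1/(1-\rho_1)$ has order $s^2/\mu$. There $L$ has order $s$, so (1.2) is essentially tight. Further bounds for the cyclic method are given in [13]. These results leave room for a rate that is logarithmic in $s$ when $L$ is bounded, as it is for systems with only $s$ rows.

In this paper we show that there is no such rate. For complex matrices with independent rows we find the worst-case convergence factor exactly, for every $s\ge2$, $\lambda\in(0,2)$ and $\mu\in(0,1)$. It is the same under the hypothesis $L\le1+\epsilon$ as under (1.2). The upper bound comes from a numerical range. For the lower bound, we first realize the interior points of that range by sparse systems. We then enlarge these systems so that $L$ decreases while the slow eigenvalue is kept exactly.

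We write $\mathrm{Id}$ for an identity matrix, $\mathbf 1$ for a vector of ones, and $\mathrm i$ for $\sqrt{-1}$. Let $\mathcal A(s,\mu,\Lambda)$ be the class of complex matrices, of any size, with rows of length one, at most $s$ non-zero entries in each column, and all eigenvalues of $AA^\dagger$ in $[\mu,\Lambda]$. A Hermitian matrix has *factor width* at most $s$ [1] if it is a sum of matrices $yy^\dagger$ in which each $y$ has at most $s$ non-zero entries. Taking these $y$ as columns writes it as $AA^\dagger$.

For Hermitian $H$, let $D(H)$ and $T(H)$ be its diagonal and strictly lower triangular parts. With $\gamma=(2-\lambda)/\lambda$ and $z$ complex, put

$$V(H)=D(H)+2T(H),\qquad R_z(H)=zV(H)+V(H)^\dagger-(1-z)\gamma D(H).$$

Both depend linearly on $H$ over the reals, and the Hermitian part of $V(H)$ is $H$. Let $V_s=V(\mathbf 1\mathbf 1^\dagger)$, of order $s$, and let

$$W_s=\{\phi^\dagger V_s\phi:\ \|\phi\|=1\}$$

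be its numerical range. This set is convex, by the Toeplitz–Hausdorff theorem, and symmetric about the real axis. Finally, let

$$f(w)=\frac{\gamma-\overline w}{\gamma+w}.$$

## 2 Some Upper Bounds for the Convergence Factor

The bounds in [2] already give a rate for block-iterative methods. The argument is the standard one, as in [10].

**Theorem 2.1** *Partition the rows of a non-zero matrix $A$ into blocks $A_{(1)},\dots,A_{(N)}$, each of norm at most one. Let $\mu$ be the smallest positive eigenvalue of $AA^\dagger$, and let $\beta$ be any of the bounds for $L$ in Theorems 2.1 and 2.2 of [2]. One cycle of the steps $x\leftarrow x+\lambda A_{(n)}^\dagger(b^n-A_{(n)}x)$ multiplies the squared norm of the error by at most*

$$1-\frac{\lambda(2-\lambda)\mu}{(1+\lambda\beta)^2}.$$

**Proof:** Let $e^n$ be the error after $n$ steps, and let $r$ have the blocks $A_{(n)}e^{n-1}$. Expanding each $\|e^n\|^2$ and adding gives

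$$\|e^0\|^2-\|e^N\|^2\ge\lambda(2-\lambda)\|r\|^2.$$

Also $Ae^0=(\mathrm{Id}+\lambda T)r$, where $T$ is the strictly lower block-triangular part of $AA^\dagger$. Let $|A|$ be the matrix of moduli. The entries of $T$ are dominated by those of $|A||A|^\dagger$, and $\beta$ is the same for $|A|$ as for $A$. Hence $\|T\|\le\beta$, and $\sqrt\mu\,\|e^0\|\le\|Ae^0\|\le(1+\lambda\beta)\|r\|$. ∎

For an exact bound we need the shape of $W_s$, which is a discrete counterpart of the numerical range of the Volterra operator [5]. From now on $s\ge2$.

**Lemma 2.1** *The function $h=\sin^2s\theta/(s\sin^2\theta)$ decreases strictly from $s$ to $0$ on $0<\theta<\pi/s$. Define*

$$k_s(h)=\cot\theta-h\cot s\theta,\qquad k_s(s)=0.$$

*For $0<h\le s$, the point $h+\mathrm ik$ lies in $W_s$ if and only if $|k|\le k_s(h)$. Moreover, $k_s>0$ on $(0,s)$, and $F(h)=h+k_s(h)^2/h$ is non-increasing on $(0,s]$.*

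**Proof:** Let $q=s\sin\theta/\sin s\theta$, so that $h=s/q^2$. The logarithmic derivative of $q$ is $g=\cot\theta-s\cot s\theta$. It is positive because $t\cot t$ decreases on $(0,\pi)$. This gives the first assertion.

Write $V_s=\mathbf 1\mathbf 1^\dagger+\mathrm iK_s$, with $K_s$ Hermitian. Fix $\theta$ and put $t=\cot s\theta$. The matrix $K_s+t\mathbf 1\mathbf 1^\dagger$ has entries $t$ on the diagonal, $t-\mathrm i$ below it, and $t+\mathrm i=(t-\mathrm i)e^{2\mathrm is\theta}$ above it. Therefore, for $\psi=\theta+\pi r/s$ and $r=0,\dots,s-1$, the vector with entries $\phi_l=e^{-2\mathrm il\psi}/\sqrt s$ is an eigenvector, with eigenvalue

$$t+(t-\mathrm i)\sum_{d=1}^{s-1}e^{2\mathrm id\psi}=\cot\psi.$$

These $s$ eigenvalues are distinct, and the largest is $\cot\theta$. Thus every point $h'+\mathrm ik'$ of $W_s$ satisfies $k'+th'\le\cot\theta$. Equality holds for the eigenvector with $\psi=\theta$, for which $h'=|\mathbf 1^\dagger\phi|^2=h$. Symmetry and convexity now give the description of $W_s$ for $h<s$. The value $h=s$ forces $\phi$ to be a multiple of $\mathbf 1$, so that $k=0$; this is also the limit as $\theta\to0$. Positivity follows from

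$$k_s(h)=\frac{s\sin2\theta-\sin2s\theta}{2s\sin^2\theta}.$$

Finally, substitution gives

$$sF=\csc^2\theta+s^2\cos^2\theta\csc^2s\theta-2s\cot\theta\cot s\theta=g^2-q^2+s^2+1.$$

Consequently

$$s\,\frac{dF}{d\theta}=2g\,(g'-q^2)=2g\left(\frac{s^2\cos^2\theta}{\sin^2s\theta}-\frac1{\sin^2\theta}\right).$$

This is non-negative, since $\sin t/t$ decreases on $(0,\pi)$ and so $\frac s2\sin2\theta\ge\sin s\theta$. ∎

**Lemma 2.2** *Let $H=AA^\dagger$. Then*

$$M_\lambda e=e-2A^\dagger(\gamma\,\mathrm{Id}+V(H))^{-1}Ae. \tag{2.1}$$

*If the rows of $A$ are independent, then $M_\lambda A^\dagger u=zA^\dagger u$ if and only if $R_z(H)u=0$.*

**Proof:** Step $i$ subtracts $t_iA_i^\dagger$ from the error, where $t=\lambda(Ae-T(H)t)$. Since $\lambda^{-1}\mathrm{Id}+T(H)=(\gamma\,\mathrm{Id}+V(H))/2$, we obtain (2.1). When $A^\dagger$ is one-to-one, the eigenvalue equation becomes $(1-z)(\gamma\,\mathrm{Id}+V(H))u=2Hu$, which is $R_z(H)u=0$. ∎

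**Theorem 2.2** *Let $0<\mu<1<\Lambda$ and $A\in\mathcal A(s,\mu,\Lambda)$. Every eigenvalue of $M_\lambda$ equals $f(w)$ for some $w\in W_s$ with $\mu\le\mathrm{Re}\,w\le\Lambda$. Furthermore,*

$$\rho_\lambda(A)\le\rho^*(s,\mu,\lambda):=\left(\frac{(\gamma-\mu)^2+k_s(\mu)^2}{(\gamma+\mu)^2+k_s(\mu)^2}\right)^{1/2}.$$

**Proof:** Let $R_z(H)u=0$ with $\|u\|=1$, and put $w=u^\dagger V(H)u=h+\mathrm ik$. Then $h=u^\dagger Hu$ lies in $[\mu,\Lambda]$. As in the classical convergence proof for successive over-relaxation, we multiply by $u^\dagger$ to get

$$zw+\overline w-(1-z)\gamma=0, \tag{2.2}$$

that is, $z=f(w)$.

For each column $j$, list the numbers $\overline{A_{ij}}u_i$ with $A_{ij}\ne0$ in increasing order of $i$, and pad with zeros to obtain $\phi^j\in\mathbb C^s$. Then

$$w=\sum_j(\phi^j)^\dagger V_s\phi^j,\qquad \sum_j\|\phi^j\|^2=\sum_i|u_i|^2\sum_j|A_{ij}|^2=1.$$

By convexity, $w\in W_s$. Lemma 2.1 now gives

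$$1-|z|^2=\frac{4\gamma h}{(\gamma+h)^2+k^2}\ge\frac{4\gamma}{\gamma^2/h+2\gamma+F(h)}. \tag{2.3}$$

The right side increases with $h$, and equals $1-(\rho^*)^2$ at $h=\mu$. ∎

## 3 The Basic Lower Bound

Our main result is that neither part of Theorem 2.2 can be improved.

**Theorem 3.1** *Let $s\ge2$, $0<\lambda<2$ and $0<\mu<1<\Lambda$. As $A$ ranges over $\mathcal A(s,\mu,\Lambda)$, the eigenvalues of $M_\lambda$ form a dense subset of*

$$\{f(w):\ w\in W_s,\ \mu\le\mathrm{Re}\,w\le\Lambda\}.$$

*In particular,*

$$\sup_{A\in\mathcal A(s,\mu,\Lambda)}\rho_\lambda(A)=\rho^*(s,\mu,\lambda),$$

*independently of $\Lambda$.*

The proof uses two lemmas. The first produces a prescribed eigenvalue, with no control of the singular values.

**Lemma 3.1** *Let $w$ be a non-real interior point of $W_s$, and $z=f(w)$. There are a matrix $G$ with unit diagonal and factor width at most $s$, and a unit vector $u$ with no zero entries, such that $R_z(G)u=0$ and $u^\dagger Gu=\mathrm{Re}\,w$.*

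**Proof:** We have $0<|z|<1$. The real-affine map $\omega\mapsto z\omega+\overline\omega-(1-z)\gamma$ is therefore invertible, and it sends $w$ to $0$. Let $R=R_z(\mathbf 1\mathbf 1^\dagger)$, of order $s$. Its numerical range is the image of $W_s$ under this map, so it contains a closed disc of some radius $r>0$ about $0$. The entries of $R$ are $2z$ below the diagonal, $2$ above it, and $a=1+z-(1-z)\gamma$ on it.

For $n\ge s$, consider the compact set

$$\Sigma_n=\{R_z(yy^\dagger)\mathbf 1:\ y\in\mathbb C^n,\ \|y\|=1,\ y\text{ has at most }s\text{ non-zero entries}\}.$$

We claim that its convex hull contains $0$ when $n$ is large. Otherwise there is $p\in\mathbb C^n$ with $\mathrm{Re}\sum_ip_ix_i>0$ for all $x\in\Sigma_n$. If $y$ is supported on $i_1<\dots<i_s$ and $\phi_l=\overline{y_{i_l}}$, then entry $i_l$ of $R_z(yy^\dagger)\mathbf 1$ is $\overline{\phi_l}(R\phi)_l$. Hence

$$\mathrm{Re}\ \phi^\dagger\,\mathrm{diag}(p_{i_1},\dots,p_{i_s})\,R\,\phi>0 \tag{3.1}$$

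for all $i_1<\dots<i_s$ and all $\phi\ne0$.

The matrix in (3.1) thus has a positive definite Hermitian part. Its principal minors of orders one and two show that no $p_i$ vanishes and that, for $i<i'$,

$$|p_i+\overline{zp_{i'}}|^2<|a|^2|p_i||p_{i'}|.$$

The ratio $t=|p_{i'}/p_i|$ therefore satisfies $(1-|z|t)^2<|a|^2t$. Since $z\ne0$, this confines $t$ to an interval $[1/C,C]$, with $C\ge1$ independent of $n$. After scaling so that $|p_1|=1$, all the $p_i$ lie in the annulus $1/C\le|p|\le C$.

If $n$ is large, the pigeonhole principle gives $s$ indices whose $p_i$ all lie within $r/(2C\|R\|)$ of one of them, say $p_*$. Choose a unit vector $\phi$ with $p_*\phi^\dagger R\phi=-r|p_*|$. For these indices the left side of (3.1) is at most $-r/C+r/(2C)<0$. This contradiction proves the claim.

By linearity, there is a matrix $G_0$ of trace one and factor width at most $s$ with $R_z(G_0)\mathbf 1=0$. Delete its zero rows and columns, let $D=D(G_0)$, and put

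$$G=D^{-1/2}G_0D^{-1/2},\qquad u=D^{1/2}\mathbf 1.$$

Then $\|u\|=1$ and $R_z(G)u=0$. The number $u^\dagger V(G)u$ satisfies (2.2), whose only solution is $w$. Taking real parts completes the proof. ∎

The second lemma keeps the eigenvalue and the factor width, while compressing the spectrum of the Gram matrix.

**Lemma 3.2** *Let $G$, of order $n$, have unit diagonal and factor width at most $s$. Let $u$ be a unit vector with no zero entries such that $R_z(G)u=0$. Put $h=u^\dagger Gu$ and $\Pi=uu^\dagger$. For $m\ge1$, define*

$$H=\mathrm{Id}+\frac1m\sum_{l=1}^mN_l,\qquad N_l=\mathrm{Id}^{\otimes(l-1)}\otimes(G-\mathrm{Id})\otimes\Pi^{\otimes(m-l)},$$

*with the indices $\{1,\dots,n\}^m$ in lexicographic order. Then $H$ has unit diagonal and factor width at most $s$, and $R_z(H)u^{\otimes m}=0$. The eigenvalues of $H$ lie in*

$$[\min(1,h)-\eta,\ \max(1,h)+\eta],\qquad \eta=\frac sm+2\sqrt{\frac{sh}m}.$$

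**Proof:** Each $N_l$ has zero diagonal, so $H$ has unit diagonal.

Fix $l$ and a word $\alpha$ of length $l-1$, and let $v=u^{\otimes(m-l)}$. Choose words $\tau_1,\dots,\tau_n$ of length $m-l$ independently, each taking the value $\tau$ with probability $|v_\tau|^2$. Writing $\mathbf e$ for standard basis vectors, define a matrix $X$ by

$$X\mathbf e_i=\mathbf e_\alpha\otimes\mathbf e_i\otimes\xi_i,\qquad \xi_i=\mathbf e_{\tau_i}/\overline{v_{\tau_i}}. \tag{3.2}$$

The $\xi_i$ are independent, with $\mathbb E\,\xi_i=v$ and $\mathbb E\,\xi_i\xi_i^\dagger=\mathrm{Id}$. Therefore

$$\mathbb E\,XGX^\dagger=\mathbf e_\alpha\mathbf e_\alpha^\dagger\otimes\big(\mathrm{Id}+(G-\mathrm{Id})\otimes vv^\dagger\big).$$

Summing over $\alpha$ and averaging over $l$ expresses $H$ as a finite positive combination of matrices $XGX^\dagger$. Each $X$ preserves the number of non-zero entries of a vector, so $H$ has factor width at most $s$.

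Each $X$ sends the basis vectors to multiples of distinct basis vectors, in increasing order. Hence $R_z(XGX^\dagger)=XR_z(G)X^\dagger$. By (3.2), $X^\dagger u^{\otimes m}$ is a multiple of $u$. It follows that

$$R_z(XGX^\dagger)\,u^{\otimes m}=0\quad\text{for every }X, \tag{3.3}$$

and so $R_z(H)u^{\otimes m}=0$.

To locate the eigenvalues, consider the increasing orthogonal projections $P_l=\mathrm{Id}^{\otimes l}\otimes\Pi^{\otimes(m-l)}$, for $0\le l\le m$. Their differences $Q_l=P_l-P_{l-1}$ are mutually orthogonal projections. Since $N_l=P_lN_lP_l$ and $\Pi(G-\mathrm{Id})\Pi=(h-1)\Pi$, we have

$$N_l=(h-1)P_{l-1}+Q_lN_lQ_l+Q_lN_lP_{l-1}+P_{l-1}N_lQ_l.$$

By (1.2), $\|G\|\le s$. Thus $\|N_l\|\le s$ and

$$\|Q_lN_lP_{l-1}\|=\|(\mathrm{Id}-\Pi)Gu\|\le\|Gu\|\le\sqrt{sh}.$$

For a unit vector $x$ we have $\sum_l\|Q_lx\|^2\le1$, and Cauchy's inequality gives

$$\Big|x^\dagger Hx-1-\frac{h-1}m\sum_l\|P_{l-1}x\|^2\Big|\le\frac1m\sum_l\Big(s\|Q_lx\|^2+2\sqrt{sh}\,\|Q_lx\|\Big)\le\eta.$$

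The average of the numbers $\|P_{l-1}x\|^2$ lies in $[0,1]$, and the assertion follows. ∎

**Proof of Theorem 3.1:** The set $\{w\in W_s:\mu\le\mathrm{Re}\,w\le\Lambda\}$ is compact and convex, and has interior points by Lemma 2.1. Its non-real interior points are therefore dense in it. Let $w$ be one of them, so that $\mu<h=\mathrm{Re}\,w<\Lambda$.

Apply Lemma 3.1, and then Lemma 3.2 with $m$ so large that the eigenvalues of $H$ lie in $[\mu,\Lambda]$. This is possible because both $1$ and $h$ are interior to that interval. Then $H=AA^\dagger$ for some $A\in\mathcal A(s,\mu,\Lambda)$, and $f(w)$ is an eigenvalue of $M_\lambda$ by Lemma 2.2. With Theorem 2.2, this proves the first assertion. For the second, let $w$ tend to $\mu+\mathrm ik_s(\mu)$. ∎

For example, $k_2(\mu)^2=\mu(2-\mu)$, so that $\rho^*(2,\mu,1)=(1+4\mu)^{-1/2}$. Orthonormal rows give convergence in one unrelaxed sweep. Rows that are arbitrarily close to orthonormal, with two non-zero entries in each column, can give a factor of at least $1/\sqrt5$.

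**Corollary 3.1** *As $s\to\infty$, uniformly for $0<\mu<1$, we have $k_s(\mu)=s/\pi+O(\sqrt s)$ and*

$$1-\rho^*(s,\mu,1)=\frac{2\pi^2\mu}{s^2}\big(1+O(s^{-1/2})\big).$$

**Proof:** If $s\theta\le\pi/2$, then $h\ge4s/\pi^2$. For $s\ge3$ and $h=\mu$ we therefore have $s\theta>\pi/2$. Also $\sin s\theta=\sqrt{s\mu}\sin\theta\le\pi/\sqrt s$, so $s\theta=\pi-O(s^{-1/2})$. Hence $\cot\theta=s/\pi+O(\sqrt s)$, while $\mu|\cot s\theta|\le\sqrt{\mu/s}\,/\sin\theta=O(\sqrt s)$. Now use $1-(\rho^*)^2=4\mu/((1+\mu)^2+k_s(\mu)^2)$. ∎

**Corollary 3.2** *Let $d=(\mu^2+k_s(\mu)^2)^{1/2}$. The fixed relaxation parameter with the best worst-case factor over $\mathcal A(s,\mu,\Lambda)$ is $\lambda=2/(1+d)$, and that factor is $((d-\mu)/(d+\mu))^{1/2}$. As $s\to\infty$, this choice has $\lambda\sim2\pi/s$ and $1-\rho^*\sim\pi\mu/s$.*

**Proof:** The quantity $1-(\rho^*)^2=4\mu/(\gamma+2\mu+d^2/\gamma)$ is largest at $\gamma=d$. ∎

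**Corollary 3.3** *For $s\ge4$, the supremum of $\rho_\lambda(A)$ over the real matrices in $\mathcal A(s,\mu,\Lambda)$ lies between $\rho^*(\lfloor s/2\rfloor,\mu,\lambda)$ and $\rho^*(s,\mu,\lambda)$.*

**Proof:** Separate each equation and each unknown into real and imaginary parts. This preserves the set of singular values and at most doubles the number of non-zero entries in a row or column. The two real rows coming from one complex row are orthonormal, so their two consecutive steps reproduce the complex step. ∎

## 4 Matrices with Sparse Rows and Columns

Like (1.2), Theorem 3.1 restricts only the columns. We now show that the order $s^2$ persists when the rows are sparse as well. We apply Lemma 3.2 to the matrix of Sun and Ye [12] and discard most of the columns, using the following theorem of Kyng, Luh and Song, which builds on [8].

**Theorem 4.1** *([7]) Let $y_j$ be finitely many complex vectors, and $\chi_j$ independent real random variables with finite support. Put $\sigma^2=\|\sum_j\mathrm{Var}(\chi_j)(y_jy_j^\dagger)^2\|$. For some outcome of the $\chi_j$,*

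$$\Big\|\sum_j(\chi_j-\mathbb E\chi_j)\,y_jy_j^\dagger\Big\|\le4\sigma.$$

### 4.1 The Construction

**Theorem 4.2** *For all sufficiently large $s$ there is $A\in\mathcal A(s,\frac12,2)$, with $s^{100s}$ rows and at most $1000s+1$ non-zero entries in each row, such that*

$$\rho_1(A)\ge1-\frac{4\pi^2}{s^2}-O(s^{-3}).$$

**Proof:** Here $\gamma=1$. Let $G=\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^\dagger)$, of order $s$. Let $u$ be the unit vector proportional to $(\zeta,\zeta^2,\dots,\zeta^s)$, and let $z=\zeta^s$. Then

$$R_z(G)u=(\zeta+\dots+\zeta^{s-1}+2\zeta^s)\,u.$$

This vanishes if $\zeta\ne1$ and $\zeta^{s-1}(2\zeta-1)=1$. With $\zeta=e^t$, it suffices to solve

$$2\pi\mathrm i=(s-1)t+\log(2e^t-1)=(s+1)t-t^2+O(t^3).$$

For large $s$, Rouché's theorem gives a root within $1/s$ of $2\pi\mathrm i/(s+1)$. The equation then yields $t=2\pi\mathrm i/(s+1)+O(s^{-3})$. Taking its real part, we obtain

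$$|z|=e^{s\,\mathrm{Re}\,t}=1-\frac{4\pi^2}{s^2}+O(s^{-3}).$$

Since $\sum_iu_i=-u_s$, we have $h=\frac12(1+|u_s|^2)\le1$. Apply Lemma 3.2 with $m=100s$, so that $\|H\|\le1.21$, and put $U=u^{\otimes m}$. For $l\le m$, the moduli of the entries of $u^{\otimes l}$ differ by a factor of at most $|z|^{-m}$, which is less than $\sqrt2$ for large $s$.

For each $X$ in (3.2), let $y=X\mathbf 1/\|X\mathbf 1\|$. This vector has $s$ non-zero entries, each of squared modulus at least $1/(2s)$. The matrix $XGX^\dagger$ is a positive multiple of $yy^\dagger+D(yy^\dagger)$. Hence

$$H=\tfrac12(B+D(B)),\qquad B=\sum_jc_j\,y_jy_j^\dagger,\quad c_j>0.$$

Comparing diagonals gives $D(B)=\mathrm{Id}$, and so $\|B\|\le1.42$.

Let $\delta=1/400$. By repeating terms we may assume that $c_j\le\delta$. Apply Theorem 4.1 with $\chi_j\in\{0,\delta\}$ of mean $c_j$. Then $\sigma^2\le\delta\|B\|$, so $4\sigma<1/4$. We obtain a matrix $Y$, whose columns are some of the $y_j$, such that $B'=\delta YY^\dagger$ satisfies $\|B'-B\|\le1/4$. In particular, the diagonal entries of $D'=D(B')$ lie in $[\frac34,\frac54]$. Define

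$$A=\frac1{\sqrt2}\big[\ \mathrm{Id},\ \ \sqrt\delta\,D'^{-1/2}Y\ \big].$$

Its rows have length one, and the eigenvalues of

$$AA^\dagger=\tfrac12D'^{-1/2}(D'+B')D'^{-1/2}$$

lie between $\frac12$ and $\frac12(1+\frac43\cdot1.67)<2$. Each non-zero entry in row $i$ of $Y$ contributes at least $\delta/(2s)$ to $D'_{ii}$, so there are at most $1000s$ of them.

Finally, $D'+B'$ is again a positive combination of matrices $XGX^\dagger$. By (3.3), $R_z(AA^\dagger)D'^{1/2}U=0$. Thus $z$ is an eigenvalue of $M_1$. ∎

### 4.2 Variable Relaxation

**Corollary 4.1** *For the matrix of Theorem 4.2 and large $s$, there is an initial error $e\ne0$ with the following property. For every choice of $\lambda_1,\dots,\lambda_n\in(0,2)$, one for each sweep,*

$$\|M_{\lambda_n}\cdots M_{\lambda_1}e\|\ge(1-140n/s)\|e\|.$$

**Proof:** Now let $H=AA^\dagger$, and write $V=V(H)=H+\mathrm iK$, with $K$ Hermitian. The equality in (2.3) gives $80/s^2\ge1-|z|^2\ge2/(9+\|K\|^2)$, so $\|K\|\ge s/7$ for large $s$.

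Let $Kv=\kappa v$, with $\|v\|=1$ and $|\kappa|=\|K\|$. Put $e=A^\dagger H^{-1}v$, so that $Ae=v$ and $\|e\|\ge1/\sqrt2$. For any $\gamma>0$, the matrix $Z=\gamma\,\mathrm{Id}+V$ has Hermitian part at least $\frac12\mathrm{Id}$, so $\|Z^{-1}\|\le2$. From $Zv=(\gamma+\mathrm i\kappa)v+Hv$ we get

$$\|Z^{-1}v\|=\frac{\|v-Z^{-1}Hv\|}{|\gamma+\mathrm i\kappa|}\le\frac5{\|K\|}.$$

By (2.1), $\|e-M_\lambda e\|\le20\|e\|/\|K\|$ for every $\lambda$. Each $M_\lambda$ is non-expansive, so induction gives $\|e-M_{\lambda_n}\cdots M_{\lambda_1}e\|\le20n\|e\|/\|K\|$. ∎

### 4.3 Systems with a Unique Solution

**Corollary 4.2** *For large $s$, the lower bound on $\rho_1$ in Theorem 4.2 also holds for a matrix of full column rank with rows of length one, $O(s)$ non-zero entries in each row, at most $s+1$ in each column, and singular values between two positive absolute constants.*

**Proof:** The slow eigenvector in Theorem 4.2 is $e=A^\dagger D'^{1/2}U$. Its first $I$ entries have moduli comparable to $\max_i|U_i|$. The number of further entries is $\mathrm{tr}(D')/\delta\le500I$. These have moduli at most $\max_i|U_i|$: since $\sum_iu_i=-u_s$, the sum $y_j^\dagger U$ has the same modulus as its last non-zero term.

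Take a bounded-degree expander [6] on $\{1,\dots,I\}$. Assign to each $j>I$ an index $i(j)\le I$, using no index more than $500$ times. Append to $A$ the block $C$ whose rows are the normalized linear forms

$$\frac{x_i}{e_i}-\frac{x_{i'}}{e_{i'}}\quad(ii'\text{ an edge}),\qquad x_j-\frac{e_j}{e_{i(j)}}\,x_{i(j)}\quad(j>I).$$

Since $Ce=0$, a sweep still sends $e$ to $ze$. The first $I$ columns of $C$ have $O(1)$ non-zero entries and the others have one, so $\|C\|=O(1)$ by (1.2).

Given $x$, the spectral gap of the expander provides a scalar $t$ for which the first $I$ entries of $x-te$ have norm $O(\|Cx\|)$. The second family of forms then gives $\|x-te\|=O(\|Cx\|)$. Because $e$ lies in the range of $A^\dagger$,

$$\|te\|\le\sqrt2\,\|A(te)\|\le\sqrt2\,\|Ax\|+2\|x-te\|.$$

Therefore $\|x\|=O(\|Ax\|+\|Cx\|)$. ∎

The device in Corollary 3.3 gives real versions of Theorem 4.2 and of both its corollaries, with the numbers of non-zero entries per row and column at most doubled.

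## 5 Simultaneous and Block-Iterative Algorithms

Take $\mu=1-\epsilon$ and $\Lambda=1+\epsilon$, with $\epsilon$ small. On $\mathcal A(s,\mu,\Lambda)$, Landweber's method with unit step has convergence factor at most $\epsilon$. The CAV weights are at least $1/s$, so, by Corollary 2.6 of [2], CAV has factor at most $1-\mu/s$. By Corollary 3.1, the worst-case factor of the unrelaxed ART is about $1-2\pi^2\mu/s^2$. By Corollary 3.2, its best fixed relaxation parameter has order $1/s$. Thus the step size suggested by (1.2), which is far too cautious for a simultaneous method on this class, has the right order for the ART.

When each block is a single row, the block-iterative Landweber, BICAV and DROP methods of [2], with their natural weights, all reduce to (1.1). Consequently, the quadratic dependence on $\beta$ in Theorem 2.1 cannot be lowered, and $\beta$ cannot be replaced there by any function of $L$ and $\mu$ alone.

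Three features of our well-conditioned examples cannot be avoided:

- They have entries of varying sign or phase. For non-negative $A$, the proof of Theorem 2.1 applies with $\beta=L$.
- They have at least exponentially many rows in $s$, by the logarithmic bound of [9, 10].
- They depend on the order of the rows. Oswald and Zhou [11] showed that some ordering always gives a triangular part of norm $O(L)$.

We have not determined the exact worst-case factor for real matrices or for dependent rows, and our lower bounds do not cover relaxation parameters that change within a sweep.
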